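# The Hardest Bi-Objective Fronts for Optimal μ-Distributions of the Hypervolume Indicator: Exact Results for All Reference Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of μ solutions generally attains only a part of the hypervolume of a Pareto front. For linear bi-objective fronts, the loss is known for every reference point, because the optimal μ-distributions are. We ask whether linear fronts are the ones that lose the most. We consider bi-objective fronts in the unit square with the ideal point at the origin, any μ ≥ 2, and any reference point with positive coordinates. Among convex fronts, a linear front has the largest loss if and only if neither coordinate of the reference point exceeds 1 + 1/(2μ). Among all fronts, the hardest one is never linear. It is unique, and we give it explicitly in terms of two scalars determined by a pair of complementarity conditions. In contrast to a linear front, it has a continuum of optimal μ-distributions. The same construction yields the exact worst-case hypervolume ratio and the sharp bound on the hypervolume of a front in terms of that of its best μ points.

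**Keywords:** multiobjective optimization, hypervolume indicator, optimal μ-distributions, worst-case analysis, theory

## 1 Introduction

The hypervolume indicator [13] is used both to guide evolutionary multiobjective algorithms and to assess them. With population size μ, the best possible outcome is an *optimal μ-distribution*, a set of μ points of maximal hypervolume [1]. Even this set usually falls short of the hypervolume of the entire front. We call the difference the *gap* of the front. It is the error that remains however well the algorithm works.

Brockhoff [6] determined the optimal μ-distributions of linear bi-objective fronts for all reference points, and with them the gap. The linear front has also served as a yardstick for the number of points that other fronts require [11]. It is therefore natural to ask whether it is really the worst case and, if not, which front takes its place.

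We answer this question for every μ ≥ 2 and every reference point. Within the convex fronts, the answer depends on the reference point through a sharp threshold. Within all fronts, we identify the unique hardest one. The property that rules out linear fronts is the uniqueness of their optimal μ-distributions: on the hardest front, *every* point belongs to some optimal μ-distribution.

Sections 2 and 3 introduce the notation and the problem, and Sec. 4 discusses earlier work. Convex fronts are treated in Sec. 5. We construct the hardest fronts in Sec. 6 and prove the general result in Sec. 7.

## 2 Preliminaries

We minimize two objectives. A *front* $P$ is the set of nondominated points of a compact subset of $[0,1]^2$ that meets both coordinate axes. Its ideal point is thus $(0,0)$, and its nadir point weakly dominates $(1,1)$. Fronts may be finite or disconnected. A front is *convex* if $P+\mathbb R^2_{\ge0}$ is convex. It is *linear* if it is a segment with extremes $(0,\beta)$ and $(\alpha,0)$, where $0<\alpha,\beta\le1$.

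Throughout, we fix $\mu\ge2$ and a reference point $r=(r_1,r_2)\in\mathbb R^2_{>0}$, and we put
$$a=\max\{r_1-1,0\},\qquad b=\max\{r_2-1,0\}.$$
The hypervolume of a set is the area of the region that it weakly dominates and that weakly dominates $r$. We write $H(P)$ for the hypervolume of $P$ and $H_\mu(P)$ for the largest hypervolume of at most μ points of $P$. Both are continuous in the Hausdorff distance, since shifting a set in $\mathbb R^2_{\ge0}$ by $(\varepsilon,\varepsilon)$ changes its hypervolume by at most $\varepsilon(r_1+r_2)$.

It is convenient to describe an objective vector $z$ by the coordinates $(x,y)=r-z$. The *profile* of $P$ is
$$g(x)=\max\bigl\{0,\ r_2-\min\{z_2 : z\in P,\ z_1\le r_1-x\}\bigr\},\qquad 0\le x\le r_1 .$$
It is non-increasing and left-continuous, and it satisfies
$$b\le g\le r_2,\qquad g=r_2\ \text{ on }(0,a]. \tag{1}$$
A profile that is positive and attains the value $r_2$ determines its front. In terms of the profile,
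$$H(P)=\int_0^{r_1}g,\qquad H_\mu(P)=\max_\xi S(\xi,g),\qquad S(\xi,g)=\sum_{i=1}^\mu(\xi_i-\xi_{i-1})\,g(\xi_i), \tag{2}$$
where the maximum is over $0=\xi_0\le\xi_1\le\dots\le\xi_\mu\le r_1$.

## 3 Problem Statement

A front is *hardest* within a class if it maximizes the gap $H(P)-H_\mu(P)$ there. To treat absolute and relative losses together, we consider, for $\lambda>0$,
$$V(\lambda)=\sup_P\ \bigl(H(P)-\lambda H_\mu(P)\bigr), \tag{3}$$
the supremum being over all fronts. The worst gap is $V(1)$, and a zero of $V$ gives the worst ratio.

The supremum does not change if we require the nadir point to be exactly $(1,1)$. Indeed, we can replace $P$ by $(\varepsilon,\varepsilon)+(1-2\varepsilon)P$ and add the points $(0,1)$ and $(1,0)$, which changes $H$ and $H_\mu$ by $O(\varepsilon)$.

Evaluating (3) at even a single front requires a global maximum of (2), which is in general not concave in $\xi$. The constraints (1), through which the reference point enters, add a second difficulty. We will construct a front together with a family of μ-point sets such that each certifies the optimality of the other.

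## 4 Overview of Recent and New Results

We use the following two facts about a segment of negative slope that has positive hypervolume.

* **(L1)** It has exactly one optimal μ-distribution, and the μ points of this distribution are equally spaced [6, Theorem 3].
* **(L2)** If the segment reaches both lines $z_1=r_1$ and $z_2=r_2$, these points divide the part between the two lines into $\mu+1$ equal pieces [1, Theorem 5].

For example, the segment from $(0,1)$ to $(1,0)$ has gap $1/(2\mu+2)$ when $r=(1,1)$.

Further exact results concern hyperbolic fronts [10], lines in three dimensions [12], and the related magnitude indicator [8]. For smooth fronts, the limit density of optimal μ-distributions is known [1, 2]. Worst cases over all fronts were studied by Bringmann and Friedrich [5], who measure the additive and multiplicative approximation quality of hypervolume-optimal sets. We are not aware of an earlier determination of the worst hypervolume gap or ratio for μ ≥ 2.

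The closest earlier work comes from game theory. Diamond [7] solved the game in which a given number of unobservable inspections are scheduled in an interval so as to minimize the worst expected detection delay. If a profile is viewed as a mixture of step functions and time is reversed, (3) with $\lambda=1$ and $a=b=0$ becomes his game. In this special case, the value and the equilibrium below are in substance his. We also take from him the idea of randomizing over a one-parameter family of schedules. The one-point problem is likewise familiar from robust pricing [4].

Our contributions are the solution for all reference points and all $\lambda$, the uniqueness of the hardest front (Theorem 2), the resulting sharp relation between $H$ and $H_\mu$ (Theorem 3), and the threshold for convex fronts (Theorem 1).

## 5 If the Front is Convex

Given abscissas $\xi$ in $[0,w]$, let
$$\omega(s)=s-\max\{\xi_i:\ 0\le i\le\mu,\ \xi_i\le s\}.$$
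For an absolutely continuous function $k$ on $[0,w]$, integration by parts gives
$$\int_0^w k-S(\xi,k)=\omega(w)k(w)-\int_0^w\omega\,k'. \tag{4}$$
Let $L^*$ be the segment with extremes $\bigl(0,\frac{2\mu}{2\mu+1}r_2\bigr)$ and $\bigl(\frac{2\mu}{2\mu+1}r_1,0\bigr)$. It lies in the unit square, and hence is a front, if and only if $r_1,r_2\le1+\frac1{2\mu}$.

**Theorem 1.** *Let $\mu\ge2$ and $r\in\mathbb R^2_{>0}$.*

*(i) Every convex front $P$ has gap at most $r_1r_2/(2\mu+1)$, with equality if and only if $P=L^*$.*

*(ii) For every linear front $L\ne L^*$, there is a convex front with a strictly larger gap.*

*Hence a linear front is hardest among the convex fronts if and only if $\max\{r_1,r_2\}\le1+\frac1{2\mu}$.*

*Proof.* (i) We may assume $g\not\equiv0$. Let $w=\sup\{x:g(x)>0\}$. On $[0,w]$ the profile is continuous and concave, so its negated right derivative $\rho$ is nonnegative and non-decreasing. Put $c=w/(2\mu+1)$ and $\xi_i=2ic$. Then $\omega(w)=c$ and
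$$\Omega(t):=\int_t^w(\omega-c)=-\tfrac12\bigl(\omega(t)-c\bigr)^2\le0 .$$
By (4) and Fubini's theorem,
$$H(P)-H_\mu(P)\le c\,g(0)+\int_0^w(\omega-c)\rho
=c\,g(0)+\rho(0)\Omega(0)+\int_{(0,w)}\Omega\,d\rho\le\frac{r_1r_2}{2\mu+1}.$$

Suppose that equality holds. Then $w=r_1$, $g(0)=r_2$ and $\rho(0)=0$. Moreover, $\rho$ changes only at odd multiples of $c$, and $\xi$ maximizes $S(\cdot,g)$. Let $\rho_i$ be the value of $\rho$ around $\xi_i$. Differentiating $S$ with respect to $\xi_i$ gives
$$2c\rho_i=g(\xi_i)-g(\xi_{i+1})=c(\rho_i+\rho_{i+1})\quad(i<\mu),\qquad 2c\rho_\mu=g(\xi_\mu).$$
Thus all $\rho_i$ are equal and $g(r_1)=c\rho_1$. This is the profile of $L^*$.

Conversely, by (L2), the points with abscissas $2ic$ are optimal on the entire line through $L^*$. They lie on $L^*$, so equality holds for $L^*$.

(ii) Suppose that no convex front has a larger gap than the linear front $L$. We show that $L=L^*$. Clearly the gap of $L$ is positive.

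First, $\alpha\le r_1$ and $\beta\le r_2$. Otherwise, the part of $L$ that weakly dominates $r$ misses an axis. Stretching this part away from $r$, coordinate by coordinate, until it meets both axes would give a linear front with a larger gap.

From now on we only use perturbations that fix the extremes. We may therefore rescale one objective so that $L$ has slope $-1$. The profile then equals $r_2$ on $[0,t]$ and decreases with slope $-1$ to $g(r_1)=t'$, for some $t,t'\ge0$. Exchanging the objectives exchanges $t$ and $t'$. Let $\xi$ describe the unique optimal μ-distribution, let $h$ be its spacing, and let $c>0$ be the mean of $\omega$ on $[t,r_1]$.

For $s\in(t,r_1)$, let $T$ be the tent function that vanishes on $[0,t]$ and at $r_1$, equals 1 at $s$, and is affine in between. For small $\varepsilon>0$, the function $g+\varepsilon T$ is the profile of a convex front with the same extremes as $L$. In (2) we may restrict the abscissas $\xi_1,\dots,\xi_\mu$ to $[t,r_1]$, where the maximizer for $g$ is unique by (L1). By compactness,
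$$\max_{\xi'}S(\xi',g+\varepsilon T)=S(\xi,g)+\varepsilon S(\xi,T)+o(\varepsilon).$$
The gap must not increase, so (4) yields $\int\omega T'\ge0$. In other words, the mean of $\omega$ on $[t,s]$ is at least its mean on $[s,r_1]$. Equivalently,
$$\int_t^s(\omega-c)\ge0\qquad\text{for all }s\in(t,r_1). \tag{5}$$

If $\xi_1=t$, then $\omega$ starts from zero at $t$, contradicting (5). Hence $\xi_1>t$, and differentiating $S$ with respect to $\xi_1$ gives $\xi_1=h$. By symmetry, $g(\xi_\mu)=h$, that is, $r_1-\xi_\mu=h-t'$. Consequently,
$$(r_1-t)\Bigl(c-\frac h2\Bigr)=\frac{t(h-t)-t'(h-t')}2 . \tag{6}$$
Exchanging the objectives if necessary, we may assume that (6) is nonnegative. Taking $s=\xi_1+h/2<\xi_2$ in (5), we obtain
$$0\le\int_t^s(\omega-c)\le\int_t^s\Bigl(\omega-\frac h2\Bigr)=-\frac12\Bigl(t-\frac h2\Bigr)^2 .$$
Therefore $t=c=h/2$, and (6) gives $t'=h/2$. It follows that $r_1=r_2=(2\mu+1)h/2$ and $L=L^*$. □

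Note that the threshold $1+1/(2\mu)$ lies below the value $\mu/(\mu-1)$ from which on both extremes of the unit linear front belong to its optimal μ-distribution [6]. With the latter reference point, no linear front is hardest, even among convex fronts.

For the ratio, the convex case follows from a known inequality. A concave function $k$ on $[0,1]$ satisfies $\frac1\mu\sum_{i=1}^\mu k\bigl(\frac i{\mu+1}\bigr)\ge\int_0^1k$ [3]. Hence $H_\mu(P)\ge\frac\mu{\mu+1}H(P)$ for convex fronts, with equality in the situation of (L2).

## 6 Fronts With a Continuum of Optimal μ-Distributions

We now fix $\lambda>0$ and construct the maximizer of (3). Let $m(u)=0$ for $u<0$ and
$$m(u)=\sum_{k=0}^{\lfloor u\rfloor}\frac{(-\lambda(u-k))^k}{k!}\,e^{\lambda(u-k)}\qquad(u\ge0).$$
Termwise differentiation shows that $m'(u)=\lambda(m(u)-m(u-1))$ for $u>0$, $u\ne1$. For $p\in[0,1]$, define
$$\varphi_p(u)=m(u)-\lambda\int_0^p m(u-s)\,ds .$$
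This function vanishes for $u<0$, equals 1 on $[0,p]$, and satisfies
$$\varphi_p'(u)=\lambda\bigl(\varphi_p(u)-\varphi_p(u-1)\bigr)\qquad(u>p,\ u\ne1).$$
It is jointly continuous in $\lambda$, $p$ and $u\ge0$, and $\varphi_1=1$ on $[0,\infty)$.

If $p<1$, then $\varphi_p(u)>\varphi_p(u-1)$ for all $u\ge p$, so $\varphi_p$ increases strictly on $[p,\infty)$. For $u\le1$ this follows from $\varphi_p(u)=e^{\lambda(u-p)}$. At a first point $u>1$ where it failed, $\varphi_p$ would have increased strictly throughout $[p,u]$, a contradiction.

**Lemma 1.** *There are $p,q\in[0,1)$ such that*
$$\begin{aligned}
a\,\varphi_p(\mu-q)&\le r_1,&&\text{with equality if }p>0,\\
b\,\varphi_q(\mu-p)&\le r_2,&&\text{with equality if }q>0.
\end{aligned}\tag{7}$$

*Proof.* Map $(p,q)\in[0,1]^2$ to the point of $[0,1]^2$ nearest to
$$\bigl(p+a\varphi_p(\mu-q)-r_1,\ \ q+b\varphi_q(\mu-p)-r_2\bigr).$$
By Brouwer's theorem, this map has a fixed point. There, $p=1$ is impossible because $\varphi_1=1$ and $a<r_1$. Likewise $q<1$. The fixed point conditions are then exactly (7). □

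For any such pair, put
$$x(u)=r_1\,\frac{\varphi_p(\min\{u,\mu-q\})}{\varphi_p(\mu-q)}\quad(u\le\mu),\qquad
y(u)=r_2\,\frac{\varphi_q(\mu-\max\{u,p\})}{\varphi_q(\mu-p)}\quad(u\ge0). \tag{8}$$
Thus $x(u)=0$ for $u<0$ and $y(u)=0$ for $u>\mu$. Both functions are constant on $[0,p]$ and on $[\mu-q,\mu]$. In between, except at finitely many points,
$$x'(u)=\lambda\bigl(x(u)-x(u-1)\bigr)>0,\qquad y'(u)=-\lambda\bigl(y(u)-y(u+1)\bigr)<0. \tag{9}$$
Furthermore, $x(\mu)=r_1$ and $y(0)=r_2$. By (7), $x(0)\ge a$ with equality if $p>0$, and $y(\mu)\ge b$ with equality if $q>0$. Hence
$$\Gamma_\lambda=\{(r_1-x(u),\,r_2-y(u)) : 0\le u\le\mu\}$$
is a front. Its profile equals $r_2$ on $[0,x(0)]$ and takes the value $y(u)$ at $x(u)$.

For $\theta\in[0,1]$, let $A_\theta\subset\Gamma_\lambda$ consist of the points with parameters $\theta,\theta+1,\dots,\theta+\mu-1$.

**Lemma 2.** *Every $A_\theta$ is an optimal μ-distribution of $\Gamma_\lambda$.*

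*Proof.* We use a calibration argument, as in the calculus of variations. Regard $dx$ as a measure on $[0,\mu]$ with an atom of mass $x(0)$ at 0. Let
$$W(t)=\int_{[0,t]}y(\tau+1)\,dx(\tau),$$
with $W(t)=0$ for $t<0$, and define
$$E(t)=\bigl(x(t)-x(t-1)\bigr)y(t)-W(t)+W(t-1),\qquad 0\le t\le\mu .$$
The jumps of $x(t-1)y(t)$ and $W(t-1)$ at $t=1$ cancel, so $E$ is continuous. Except at finitely many points,
$$E'(t)=x'(t)\bigl(y(t)-y(t+1)\bigr)+y'(t)\bigl(x(t)-x(t-1)\bigr).$$
This vanishes on $(p,\mu-q)$ by (9), and elsewhere because $x'=y'=0$. Thus $E$ is constant.

Since $y$ is non-increasing, we have
$$\bigl(x(t-1)-x(s)\bigr)y(t)\le W(t-1)-W(s)$$
for $s\in[-1,\mu]$ and $t\in[0,\mu]$, whichever of $s$ and $t-1$ is larger. Adding the definition of $E$ gives
$$\bigl(x(t)-x(s)\bigr)y(t)\le E+W(t)-W(s), \tag{10}$$
with equality for $s=t-1$.

Now take any parameters $0\le u_1\le\dots\le u_\mu\le\mu$ and any $u_0\in[-1,0)$. Summing (10) over consecutive pairs shows that the corresponding points have hypervolume at most
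$$\mu E+W(u_\mu)\le\mu E+W(\mu).$$
For $A_\theta$ with $\theta<1$, choose $u_0=\theta-1$. Then every instance of (10) is an equality. Also $W(u_\mu)=W(\mu)$, because $y(\tau+1)=0$ for $\tau>\mu-1$. So $A_\theta$ is optimal, and the case $\theta=1$ follows by continuity. □

The four cases of (7) correspond to the four ways of including the extremes of a linear front in [6]. Here the inclusion is fractional: for uniformly random $\theta$, the set $A_\theta$ contains the right extreme with probability $p$ and the left extreme with probability $q$.

## 7 General Result for All Fronts and All Reference Points

**Theorem 2.** *Let $\mu\ge2$, $r\in\mathbb R^2_{>0}$ and $\lambda>0$. Let $(p,q)$ be any solution of (7), and let $x,y$ be given by (8). Then*
$$V(\lambda)=(1-\lambda p)\,r_2\,x(0)-\lambda\,y(\mu)\int_{\mu-q}^{\mu}\bigl(r_1-x(u-1)\bigr)\,du, \tag{11}$$
*and $\Gamma_\lambda$ is the only front that attains the supremum in (3). Every point of $\Gamma_\lambda$ belongs to an optimal μ-distribution, and $\Gamma_\lambda$ is not linear.*

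*Proof.* Let $P$ be any front and $g$ its profile. Write $D(u)=x(u)-x(u-1)$, and let $K$ denote the integral in (11).

*The value.* For $\theta\in(0,1)$, insert the abscissas $x(\theta),\dots,x(\theta+\mu-1)$ into (2). Integrating over $\theta$ gives
$$H_\mu(P)\ge\int_0^\mu D(u)\,g(x(u))\,du . \tag{12}$$
We split the integral at $p$ and $\mu-q$ and use $\lambda D=x'$ on the middle part. This yields
$$\lambda H_\mu(P)\ge\lambda p\,x(0)\,g(x(0))+\int_{x(0)}^{r_1}g+\lambda K\,g(r_1).$$
If $p>0$, then $x(0)=a$ and $g(x(0))=r_2$ by (1). If $q>0$, then $g(r_1)\ge b=y(\mu)$, and if $q=0$, then $K=0$. Therefore
$$H(P)-\lambda H_\mu(P)\le\int_0^{x(0)}g-\lambda p\,r_2\,x(0)-\lambda K\,y(\mu)\le(1-\lambda p)\,r_2\,x(0)-\lambda K\,y(\mu). \tag{13}$$
For $P=\Gamma_\lambda$, Lemma 2 gives equality in (12), and the other steps are equalities by construction. This proves (11).

*Uniqueness.* Suppose that $P$ attains (11). Equality in (13) and left-continuity give $g=r_2$ on $[0,x(0)]$. Equality in (12) shows that the abscissas $x(\theta),\dots,x(\theta+\mu-1)$ maximize $S(\cdot,g)$ for almost every $\theta$.

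Put $G(u)=g(x(u))$ on $[0,\mu]$ and $G(u)=0$ for $u>\mu$. For almost every $u\in(p,\mu-q)$ and all $v\in[0,\mu]$ with $|v-u|<1$, replacing the single abscissa $x(u)$ by $x(v)$ cannot increase $S$. Written out, this says
$$D(u)\bigl(G(v)-G(u)\bigr)+\bigl(x(v)-x(u)\bigr)\bigl(G(v)-G(u+1)\bigr)\le0 . \tag{14}$$
On $[p,\mu-q]$, the function $D$ is bounded below by some $\delta>0$. For $v<u$, (14) therefore implies
$$0\le G(v)-G(u)\le\frac{r_2}{\delta}\bigl(x(u)-x(v)\bigr).$$
This holds for a dense set of values of $u$. As $G$ is monotone and left-continuous and $x$ is Lipschitz on $[0,\mu]$, it follows that $G$ is Lipschitz on $[p,\mu-q]$.

We divide (14) by $v-u$ and let $v\to u$ from either side. With $x'=\lambda D$, we obtain
$$G'(u)=-\lambda\bigl(G(u)-G(u+1)\bigr)\qquad\text{for almost all }u\in(p,\mu-q).$$
This is the equation satisfied by $y$. Like $y$, the function $G$ is constant on $[\mu-q,\mu]$ and zero beyond $\mu$. Solving backwards in steps of length one shows that $G$ is a constant multiple of $y$ on $[p,\mu]$. Since $G(p)=r_2=y(p)$, the multiple is 1.

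Thus $P$ has the profile of $\Gamma_\lambda$. This profile is positive and attains $r_2$, so $P=\Gamma_\lambda$. In particular, $\Gamma_\lambda$ does not depend on the chosen solution of (7).

*Non-linearity.* The sets $A_\theta$ cover the nondegenerate arc $\Gamma_\lambda$. By Lemma 2, it has infinitely many optimal μ-distributions, and by (L1) it is not linear. □

The abscissas in (12) do not depend on $P$. For $\lambda=1$, this gives a simple procedure: draw $\theta$ uniformly and, for $i=0,\dots,\mu-1$, minimize the second objective subject to $z_1\le r_1-x(\theta+i)$. Its expected loss is at most $V(1)$ on every front. In the worst case, knowing the front would not help.

**Corollary 1.** *Let $M$ be the value of $m(\mu)$ for $\lambda=1$. If $r_1,r_2\le M/(M-1)$, the largest gap is $r_1r_2/M$, and the hardest front is*
$$\Bigl\{\Bigl(r_1\bigl(1-\tfrac{m(u)}M\bigr),\ r_2\bigl(1-\tfrac{m(\mu-u)}M\bigr)\Bigr):0\le u\le\mu\Bigr\}.$$

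*Proof.* Under this assumption, $p=q=0$ solves (7). □

This is the regime that corresponds to Diamond's game. We have $M=e^2-e\approx4.671$ for $\mu=2$. In general, $M$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed μ, so $M=2\mu+\frac23+o(1)$ by the renewal theorem [9, Ch. XI]. For $r=(1,1)$, the gaps of the unit linear front, the hardest convex front and the hardest front are thus
$$\frac1{2\mu+2},\qquad\frac1{2\mu+1},\qquad\frac1{2\mu+\frac23+o(1)} .$$

For an example outside this regime, take $\mu=2$, $r=(2,2)$ and $\lambda=1$, and let $\tau=(1+\sqrt5)/2$. Then $p=q=1-\ln\tau$ solves (7). The hardest front consists of the arc $(2-z_1)(1-z_2)=1$ from $(1,0)$ to the diagonal, together with its mirror image. Its gap is $2\ln\tau+\tau-2\approx0.580$, compared with $1/2$ for the unit linear front.

Finally, we let $\lambda$ vary. Let $h_0=ar_2+br_1-ab$ be the hypervolume of the two-point front $P_0=\{(0,1),(1,0)\}$. Since $\mu\ge2$, every front satisfies $h_0\le H_\mu(P)\le r_1r_2$.

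**Theorem 3.** *Let $\mu\ge2$ and $r\in\mathbb R^2_{>0}$, and let $V$ be given by (11).*

*(i) For every $h\in(h_0,r_1r_2)$,*
$$\max\{H(P):H_\mu(P)=h\}=\min_{\lambda>0}\bigl(\lambda h+V(\lambda)\bigr).$$
*The maximum is attained by exactly one front, which is one of the $\Gamma_\lambda$.*

*(ii) If $\max\{r_1,r_2\}>1$, then $V$ has a unique zero $\lambda^*$. Every front satisfies $H_\mu(P)\ge H(P)/\lambda^*$, with equality exactly for $P=\Gamma_{\lambda^*}$. If $\max\{r_1,r_2\}\le1$, the infimum of $H_\mu(P)/H(P)$ over fronts with $H(P)>0$ is zero.*

*Proof.* (i) We first show that $\eta(\lambda)=H_\mu(\Gamma_\lambda)$ takes every value in $(h_0,r_1r_2)$.

Let $\lambda_n\to\lambda>0$. Every sequence of corresponding solutions of (7) has a subsequence that converges in $[0,1]^2$. The limit solves (7) for $\lambda$, and (7) itself excludes $p=1$ and $q=1$. Along the subsequence, the curves (8) converge uniformly on $[0,\mu]$ to a parametrization of $\Gamma_\lambda$. Hence $\eta$ is continuous.

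Comparing $\Gamma_\lambda$ with $P_0$ in (3) gives $\lambda(\eta(\lambda)-h_0)\le r_1r_2$. Thus $\eta(\lambda)\to h_0$ as $\lambda\to\infty$.

Comparing it with the front $\{(0,0)\}$ gives $H(\Gamma_\lambda)\ge(1-\lambda)r_1r_2$. A profile with $g((1-\varepsilon)r_1)<(1-\varepsilon)r_2$ has integral at most $(1-\varepsilon^2)r_1r_2$. For $\lambda<\varepsilon^2<1$, we therefore have $\eta(\lambda)\ge(1-\varepsilon)^2r_1r_2$. Thus $\eta(\lambda)\to r_1r_2$ as $\lambda\to0$.

Now choose $\lambda$ with $\eta(\lambda)=h$. By Theorem 2, every front with $H_\mu(P)=h$ satisfies
$$H(P)\le\lambda h+V(\lambda)=H(\Gamma_\lambda),$$
with equality only for $P=\Gamma_\lambda$. By (3), $H(\Gamma_\lambda)\le\lambda'h+V(\lambda')$ for all $\lambda'>0$. This proves (i).

(ii) If $\max\{r_1,r_2\}>1$, then $h_0>0$. The function $V$ is then a finite supremum of affine functions with slopes at most $-h_0$. It is therefore continuous and strictly decreasing, and it tends to $-\infty$. It is positive for $\lambda<1$, so it has a unique zero, and the claim follows from Theorem 2.

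If $\max\{r_1,r_2\}\le1$, then $p=q=0$ and $V(\lambda)=r_1r_2/m(\mu)>0$. Hence $H_\mu(\Gamma_\lambda)<H(\Gamma_\lambda)/\lambda$ for every $\lambda>0$. □

## 8 Conclusions

We have determined how much hypervolume a population of size μ ≥ 2 can lose on a normalized bi-objective front, for every reference point with positive coordinates. A linear front is hardest among convex fronts exactly when both coordinates of the reference point are at most $1+1/(2\mu)$. Among all fronts, the hardest one is unique, is never linear, and is covered by its optimal μ-distributions.

The results give sharp guarantees for choosing a population size when only the ranges of the objectives are known. The fronts $\Gamma_\lambda$ can also serve as test cases whose optimal μ-distributions are known exactly but are not isolated. It remains open to describe the hardest convex front beyond the threshold of Theorem 1 and to treat more than two objectives.
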